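\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}

\def\<{\leqslant}
\def\>{\geqslant}
\def\d{\partial}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\Tr{\mathrm{Tr}}
\def\diag{\mathrm{diag}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\bD{\mathbf{D}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\fR{\mathfrak{R}}
\def\x{\times}
\def\ox{\otimes}
\def\eps{\epsilon}
\def\ups{\upsilon}

\title{\LARGE \bf
Sharp Bounds on the Instability of Open Quantum Harmonic Oscillators\\
with a Finite Time-ordered Risk-sensitive Cost Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper asks whether a finite growth rate $\gamma$ of the time-ordered quantum risk-sensitive cost excludes exponential instability, as it does for the classical and quadratic-exponential costs. We consider open quantum harmonic oscillators with $\nu$ modes, vacuum input fields, a faithful zero-mean Gaussian initial state and a positive definite quadratic running cost. The answer is affirmative for one mode and negative for any larger number of modes. The spectral abscissa of the dynamics matrix is at most $c_\nu\gamma$, and we find the best constant for every $\nu$. In particular, $c_2=\sqrt{2}-1$, and $c_\nu\to 2/\pi$ as $\nu\to\infty$. Hence, the relative entropy robustness estimate for the quadratic-exponential cost fails for the time-ordered cost, even without uncertainty, and is replaced by a sharp bound on the exponential growth of the mean square cost. We also give a stable two-mode plant whose time-ordered cost can be kept finite by linear measurement feedback, but only by destabilizing the closed loop.
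\end{abstract}

\section{INTRODUCTION}

In classical risk-sensitive control \cite{J_1973,W_1981}, the cost is an exponential moment of an integrated penalty. By Jensen's inequality, its logarithm bounds the mean of this integral, and the bound extends to uncertain systems at the price of a relative entropy term \cite{DJP_2000}. In particular, if all the system variables are penalized and the cost grows at a finite exponential rate, then their second moments cannot grow exponentially.

Two versions of this cost are in use for quantum systems governed by Hudson-Parthasarathy quantum stochastic differential equations (QSDEs) \cite{HP_1984}. The first, due to James \cite{J_2004,J_2005}, is the mean square of a time-ordered exponential. It admits an information state and, for linear systems, gives controllers and observers in terms of Riccati equations \cite{DDJW_2006,Y_2006}. The second is the quadratic-exponential functional (QEF) of \cite{VPJ_2017}, in which the penalty is integrated before being exponentiated. Its growth rate has been computed in the frequency domain and in state space \cite{VPJ_2021,VP_2023} and used for controller design \cite{VJP_2020}.

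Vladimirov, Petersen and James \cite{VPJ_2018} compared the two costs for open quantum harmonic oscillators (OQHOs). They represented the QEF as a time-ordered cost with a history-dependent penalty, and later developed this into a Lie-algebraic correspondence for stable oscillators \cite{VPJ_2019}. Using an inequality from \cite{YB_2009}, they also bounded the worst-case mean square cost over a quantum relative entropy ball in terms of the QEF rate (see \cite{RB_2026} for recent work on robustness bounds of this kind). No such bound is given in \cite{VPJ_2018,VPJ_2019} for the time-ordered cost with the ordinary quadratic penalty, although this is the cost which the Riccati designs minimize. The discrete-time robustness inequality of \cite{J_2004} is a different statement, concerned with the relative entropy of classical probability laws. We are not aware of earlier work on the more basic question of whether a finite rate of the time-ordered cost makes the \emph{nominal} system stable.

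The present paper answers this question for OQHOs with vacuum fields, a faithful zero-mean Gaussian initial state and a positive definite quadratic penalty. If the cost rate $\gamma$ is finite, then a one-mode oscillator is stable. With $\nu\>2$ modes, the system can be exponentially unstable. However, the real parts of its eigenvalues do not exceed $c_\nu\gamma$, where the explicit constants
$$
    c_2=\sqrt{2}-1,\qquad c_3\approx 0.544,\qquad c_4\approx 0.588,\qquad \ldots,\qquad \lim_{\nu\to\infty}c_\nu=\frac{2}{\pi}
$$
are the best possible. Since $2c_3>1$, the mean square cost of a three-mode system can outgrow not only the logarithm of the risk-sensitive cost but that cost itself. The effect also matters for design. We exhibit a stable plant for which some strictly proper linear time-invariant controllers keep the cost finite, and all of those which do so are destabilizing.

The proof reduces the eigenvalue bound to an extremal problem for a chain of intersecting balls, which can be solved exactly. The reduction borrows two known devices: the purification of Gaussian states by efficient homodyne filtering \cite{WD_2005}, and triangular models of nonselfadjoint operators \cite{GK_1970}. The examples have a pure equilibrium state, as in dissipative state preparation \cite{KY_2012}. A related nonclassical effect is known in full counting statistics, where the same operator ordering leads to quasiprobabilities \cite{C_2011}.

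The paper has the following structure.
Section~\ref{sec:sys} introduces the systems and costs.
Section~\ref{sec:ric} obtains a Riccati inequality from the finiteness of the cost rate.
Section~\ref{sec:chain} solves the geometric problem.
Section~\ref{sec:bound} proves the eigenvalue bound.
Section~\ref{sec:sharp} shows that it is sharp and applies it to entropy uncertainty.
Section~\ref{sec:fb} presents the feedback example.
Section~\ref{sec:conc} summarizes the results and their scope.

\section{OPEN QUANTUM HARMONIC OSCILLATORS AND THEIR COSTS}
\label{sec:sys}

Let $X$ be the column vector of $n=2\nu$ self-adjoint variables of an OQHO with $\nu$ modes:
\begin{equation}
\label{dX}
    \rd X = AX\rd t + B\rd W,
    \qquad
    [X,X^\rT]=2i\Theta.
\end{equation}
Here, $A\in\mR^{n\x n}$, $B\in\mR^{n\x m}$, and $\Theta$ is real, antisymmetric and nonsingular. The quantum Wiener process $W$ has an arbitrary even dimension $m$ and the Ito table
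$$
    \rd W\rd W^\rT=\Omega\rd t,
    \qquad
    \Omega:=I+iJ\succcurlyeq 0,
    \qquad
    J:=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}.
$$
The only constraint on $A$ and $B$ is physical realizability \cite{JNP_2008}:
\begin{equation}
\label{PR}
    A\Theta+\Theta A^\rT+BJB^\rT=0.
\end{equation}
We write $\alpha(A)$ for the spectral abscissa of $A$, which is the largest real part of its eigenvalues. The operations $\Re$, $\Im$ and $\overline{(\cdot)}$ act on matrices entrywise, and $(\cdot)^*$ is the conjugate transpose.

Expectations $\bE$ are taken in the state $\rho=\rho_0\ox\ups$. Here, $\ups$ is the field vacuum, and $\rho_0$ is a zero-mean Gaussian state, so that $\bE\re^{iu^\rT X(0)}=\re^{-u^\rT V_0u/2}$ for $u\in\mR^n$, with $V_0+i\Theta\succcurlyeq0$. A real symmetric matrix $\Pi\succcurlyeq0$ and a risk-sensitivity parameter $\theta>0$ give rise to
$$
    \zeta:=\sqrt{\Pi}X,
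    \qquad
    \psi:=X^\rT\Pi X=\sum_{j=1}^n\zeta_j^2,
    \qquad
    \varphi(t):=\int_0^t\psi(s)\rd s,
    \qquad
    \Delta:=2\theta\Pi.
$$
The time-ordered cost \cite{J_2005} with the running cost $\psi$ is
\begin{equation}
\label{E}
    E_\theta(t):=\bE\big(R_\theta(t)^\dagger R_\theta(t)\big),
    \qquad
    R_\theta(t):=\mathop{\overleftarrow{\exp}}\Big(\frac{\theta}{2}\int_0^t\psi(s)\rd s\Big).
\end{equation}
Since the operators are unbounded, we specify (\ref{E}) through the product formula
\begin{equation}
\label{prod}
    E_\theta(t)=\lim_{N\to\infty}
    \Big\|
    \Big(\mathop{\overleftarrow{\prod}}_{k=1}^N\ \mathop{\overleftarrow{\prod}}_{j=1}^n
    \re^{\frac{\theta t}{2N}\zeta_j(kt/N)^2}\Big)\sqrt{\rho}
    \Big\|_{\rm HS}^2,
\end{equation}
with the Hilbert-Schmidt norm. If $E_\theta$ escapes to $+\infty$ in finite time, it is assigned the value $+\infty$ thereafter. The cost rate is
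\begin{equation}
\label{gamma}
    \gamma:=\limsup_{t\to+\infty}\frac{1}{t}\ln E_\theta(t).
\end{equation}
Our nondegeneracy assumption is
\begin{equation}
\label{nondeg}
    \Pi\succ0,
    \qquad
    V_0+i\Theta\succ0.
\end{equation}
It means that every variable is penalized and that $\rho_0$ is faithful. Any Gaussian state becomes faithful after an arbitrarily small amount of thermal noise is added.

For comparison, the QEF $\Xi_\theta(t):=\bE\re^{\theta\varphi(t)}$ satisfies Jensen's inequality, whereby
\begin{equation}
\label{jensen}
    \ln\Xi_\theta(t)\>\theta\bE\varphi(t)\>\theta\int_0^t\Tr\big(\Pi\re^{sA}V_0\re^{sA^\rT}\big)\rd s.
\end{equation}
Under (\ref{nondeg}), a finite QEF rate therefore forces $\alpha(A)\<0$.

\section{A RICCATI INEQUALITY FOR THE TIME-ORDERED COST}
\label{sec:ric}

For real symmetric matrices $V$, $Q$ and $Z:=V+i\Theta$, direct expansion gives the identities
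\begin{equation}
\label{id}
    VQV+\Theta Q\Theta
    =\tfrac12(\overline{Z}QZ+ZQ\overline{Z})
    =VQZ+ZQV-ZQZ
    =ZQZ-i\Theta QZ-iZQ\Theta.
\end{equation}
Consider the Riccati equation
\begin{equation}
\label{Ric}
    \dot V=AV+VA^\rT+BB^\rT+V\Delta V+\Theta\Delta\Theta,
    \qquad
    V(0)=V_0,
\end{equation}
on its maximal interval of existence $[0,t_*)$. By (\ref{PR}), it is equivalent to
\begin{equation}
\label{RicZ}
    \dot Z=AZ+ZA^\rT+V\Delta V+\Theta\Delta\Theta+B\Omega B^\rT.
\end{equation}
The right-hand side equals $MZ+ZM^*+B\Omega B^\rT$, with $M:=A+\frac12\overline{Z}\Delta$. Hence, $Z(t)\succcurlyeq0$, and $Z(t)\succ0$ if $Z(0)\succ0$.

The following theorem is the Gaussian, measurement-free case of the information state representation \cite[Eqs.~(45), (46)]{J_2005}; see also \cite{DDJW_2006,Y_2006}. We derive it from (\ref{prod}) for completeness. The derivation does not use (\ref{nondeg}) or the nonsingularity of $\Theta$, and so also covers closed loops containing classical variables.

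\begin{thm}
\label{th:E}
For $0\<t<t_*$, the limit (\ref{prod}) exists, and
\begin{equation}
\label{lnE}
    \ln E_\theta(t)=\frac12\int_0^t\Tr(\Delta V(s))\rd s.
\end{equation}
If $t_*<+\infty$, then $E_\theta(t)\to+\infty$ as $t\uparrow t_*$.
\hfill$\square$
\end{thm}
\begin{proof}
Put $h:=t/N$. Suppose $X$ is zero-mean Gaussian with covariance $V+i\Theta$ in a state $\varrho$. Write $\zeta_j=\ell^\rT X$ and $v:=\ell^\rT V\ell$. For real $a$ and $b$,
$$
    \Tr\big(\varrho\,\re^{b\zeta_j}\re^{iu^\rT X}\re^{a\zeta_j}\big)
    =\exp\Big(\tfrac12(a+b)^2v+i(a+b)u^\rT V\ell-(a-b)u^\rT\Theta\ell-\tfrac12u^\rT Vu\Big).
$$
Average this over independent centred normal $a$, $b$ of variance $\theta h$, assuming $2\theta hv<1$. The result shows that $\re^{\theta h\zeta_j^2/2}\varrho\,\re^{\theta h\zeta_j^2/2}$ has trace $(1-2\theta hv)^{-1/2}$. In the normalized state, $X$ is again zero-mean Gaussian, with $V$ replaced by
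$$
    V+\frac{2\theta h}{1-2\theta hv}V\ell\ell^\rT V+2\theta h\,\Theta\ell\ell^\rT\Theta.
$$
The factors in (\ref{prod}) are adapted, so the future field increments remain in the vacuum state. Between the sampling instants, $V$ therefore obeys $\dot V=AV+VA^\rT+BB^\rT$.

The matrices $\ell\ell^\rT$ sum to $\Pi$. Thus, one full step adds to $V$ the right-hand side of (\ref{Ric}) times $h$, and adds $\frac h2\Tr(\Delta V)$ to the logarithm of the trace. The errors are $O(h^2)$, uniformly over bounded sets of $V$. Convergence of consistent one-step schemes gives (\ref{lnE}).

Finally, $\Tr\dot V\<\Tr(BB^\rT)+(2\|A\|+\Tr(\Delta V))\Tr V$. By Gronwall's lemma, $V$ cannot escape while (\ref{lnE}) stays bounded.
\end{proof}

The term $\Theta\Delta\Theta=-\Theta\Delta\Theta^\rT$ distinguishes (\ref{Ric}) from the classical equation. It is subtracted from the diffusion matrix $BB^\rT$ and can make it indefinite, which invalidates the usual Lyapunov argument. The next theorem retains the constraint which comes from $\Omega\succcurlyeq0$, without assuming that $V(t)$ converges.

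\begin{thm}
\label{th:avg}
Suppose (\ref{nondeg}) holds and $\gamma<+\infty$. Then for every $\delta>0$, there is a real symmetric matrix $V_\delta$ such that $Z_\delta:=V_\delta+i\Theta\succ0$ and
\begin{equation}
\label{avg}
    (A-\delta I)Z_\delta+Z_\delta(A-\delta I)^\rT+V_\delta\Delta V_\delta+\Theta\Delta\Theta\prec0.
\end{equation}
These matrices satisfy $\limsup_{\delta\to0+}\frac12\Tr(\Delta V_\delta)\<\gamma$.
\hfill$\square$
\end{thm}
\begin{proof}
By Theorem~\ref{th:E} and $\Delta\succ0$, we have $t_*=+\infty$ and $\int_0^t\|V(s)\|\rd s=O(t)$. Let $\langle\cdot\rangle$ denote averaging over $t\>0$ with the density $2\delta\re^{-2\delta t}$, and put $V_\delta:=\langle V\rangle$. Then $Z_\delta=\langle Z\rangle\succ0$.

Integrate (\ref{RicZ}) against this density up to times $t_k\to+\infty$ for which $\re^{-2\delta t_k}Z(t_k)\to0$. This shows that $\langle V\Delta V\rangle$ is finite and
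$$
    2\delta(Z_\delta-Z(0))=AZ_\delta+Z_\delta A^\rT+\langle V\Delta V\rangle+\Theta\Delta\Theta+B\Omega B^\rT.
$$
Since $\langle V\Delta V\rangle\succcurlyeq V_\delta\Delta V_\delta$ and $Z(0)\succ0$, the inequality (\ref{avg}) follows. Integration by parts gives $\frac12\Tr(\Delta V_\delta)=4\delta^2\int_0^\infty\re^{-2\delta t}\ln E_\theta(t)\rd t$, which, together with (\ref{gamma}), proves the last claim.
\end{proof}

\section{AN EXTREMAL PROBLEM FOR CHAINS OF BALLS}
\label{sec:chain}

For $\nu\>1$, define $z\in(0,1]$ and $c_\nu$ by
\begin{equation}
\label{cnu}
    (\nu-1)\arccos(1-z-z^2)=\arccos z,
    \qquad
    c_\nu:=\frac{1-z}{z+(\nu-1)\sqrt{z(2+z)}}.
\end{equation}
The root exists and is unique, because on $[0,1]$ the left-hand side of the equation is nondecreasing from $0$, while the right-hand side strictly decreases to $0$. The following values will be needed.
\begin{itemize}
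\item For $\nu=1$, we have $z=1$ and $c_1=0$.
\item For $\nu=2$, we have $z=c_2=\sqrt2-1$.
\item For $\nu=3$, the inequality $2\cdot0.76^2-1<0.2$ gives $z<0.2$, whence $c_3>0.8/(0.2+2\sqrt{0.44})>\frac12$.
\item As $\nu\to\infty$, we have $z\to0$ and $(\nu-1)\sqrt{2z}\to\frac\pi2$, so that $c_\nu\to\frac2\pi$.
\end{itemize}

\begin{thm}
\label{th:chain}
Let $\nu\>2$. Consider balls in a real Euclidean space with centres $a_0,\ldots,a_\nu$ and radii $r_0=0$, $r_1,\ldots,r_\nu\>0$, and put $e_k:=|a_k|^2-r_k^2$. Suppose that $0<e_0\<\ldots\<e_\nu$, that $a_\nu$ is orthogonal to $a_0$, and that
\begin{equation}
\label{chain}
    |a_k-a_{k-1}|\<r_{k-1}+r_k,
    \qquad
    |a_k-a_{k-1}|^2=\tau_k(e_k-e_{k-1}),
    \qquad
    k=1,\ldots,\nu,
\end{equation}
for some $\tau_k\>0$. Then
\begin{equation}
\label{sumtau}
    \tau_1+\ldots+\tau_\nu\>1/c_\nu.
\end{equation}
Equality is attained by a chain in $\mR^2$ with strictly increasing $e_k$ and with $|a_k-a_{k-1}|=r_{k-1}+r_k$ for all $k$.
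\hfill$\square$
\end{thm}
\begin{proof}
For $w\>0$ and $0\<\beta<\frac\pi2$, let
$$
    \varkappa:=\sqrt{1+w^2\cos^2\beta},
    \qquad
    h(w,\beta):=\frac{w\varkappa}{2\cos\beta},
    \qquad
    \phi(w,\beta):=\arcsin\frac{w\sin\beta}{\sqrt{1+w^2}}.
$$
To each ball we assign the number $w_k:=r_k/\sqrt{e_k}$, which is invariant under rotations and dilations about the origin. When two consecutive balls are considered, we drop the index, mark the second ball by a prime, and denote by $\Phi$ the angle between $a$ and $a'$.

\emph{Step 1: tangent balls.} Suppose $e'>e$ and $|a'-a|=r+r'$. Write $a=p-rd$ and $a'=p+r'd$, where $p$ is the point of contact and $|d|=1$. If $\beta$ is the angle between $p$ and $d$, then
$$
    e=|p|^2-2r|p|\cos\beta,
    \qquad
    e'=|p|^2+2r'|p|\cos\beta.
$$
Hence, $\beta<\frac\pi2$, and
\begin{equation}
\label{rr}
    \frac{r}{|p|}=w(\varkappa-w\cos\beta),
    \qquad
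    \frac{r'}{|p|}=w'(\varkappa'+w'\cos\beta),
    \qquad
    \tau=\frac{r+r'}{2|p|\cos\beta}.
\end{equation}
The angles which $a$ and $a'$ make with $p$ are acute, with sines $r\sin\beta/|a|$ and $r'\sin\beta/|a'|$. Therefore,
\begin{equation}
\label{tangent}
    \tau=h(w,\beta)+h(w',\beta)+\tfrac12(w'^2-w^2),
    \qquad
    \Phi=\phi(w,\beta)+\phi(w',\beta).
\end{equation}

\emph{Step 2: scalar minimization.} With $z$ from (\ref{cnu}), define $\beta_*\in(0,\frac\pi2)$ and $\mu>0$ by
$$
    \cos^2\beta_*=\frac{1-z}{2},
    \qquad
    \mu:=\frac{\sin\beta_*}{2\cos^3\beta_*}.
$$
Differentiation gives
$$
    \d_\beta(h-\mu\phi)=\frac{w\cos\beta}{\varkappa}\Big(\frac{\sin\beta}{2\cos^3\beta}-\mu\Big).
$$
Thus the same angle $\beta_*$ minimizes $h-\mu\phi$ for every $w$. Denote the minimum by $f(w)$. With $\varkappa$ evaluated at $\beta_*$,
\begin{align*}
    2\varkappa\cos\beta_*\,\d_wf
    &=1+2w^2\cos^2\beta_*-\frac{\tan^2\beta_*}{1+w^2},\\
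    2\varkappa\cos\beta_*\,\d_w\big(f+\tfrac12w^2\big)
    &=(\varkappa+w\cos\beta_*)^2-\frac{\tan^2\beta_*}{1+w^2}.
\end{align*}
Both right-hand sides are increasing in $w$. They vanish, respectively, at
$$
    w_*:=\sqrt{\frac{z}{1-z}},
    \qquad
    w_\circ:=\sqrt{\frac{2z^2}{(1-z)(1+2z)}},
$$
which are therefore the minimizers of $f$ and $f+\frac12w^2$. At these points,
\begin{equation}
\label{values}
\begin{aligned}
    2h(w_*,\beta_*)&=\frac{\sqrt{z(2+z)}}{1-z},
    &\qquad
    2\phi(w_*,\beta_*)&=\arccos(1-z-z^2),\\
    h(w_\circ,\beta_*)+\tfrac12w_\circ^2&=\frac{z}{1-z},
    &
    \phi(w_\circ,\beta_*)&=\arcsin z.
\end{aligned}
\end{equation}

\emph{Step 3: overlapping balls.} The function $\underline{f}(w):=\min_{0\<u\<w}f(u)$ is nonincreasing, and $\underline f(0)=0$. We claim that any two consecutive balls satisfy
\begin{equation}
\label{link}
    \tau-\tfrac12(w'^2-w^2)\>\mu\Phi+\underline{f}(w)+\underline{f}(w').
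\end{equation}
If $e'=e$, then the balls coincide by (\ref{chain}), and (\ref{link}) is trivial. If $e'>e$ and the balls are tangent, it follows from Steps~1 and~2.

In the remaining case, put $\lambda:=\frac12\ln(e'/e)>0$, $y:=\sqrt{1+w^2}$ and $y':=\sqrt{1+w'^2}$. The cosine rule turns (\ref{chain}) into
\begin{equation}
\label{overlap}
    \cosh\lambda\<yy'\cos\Phi+ww',
    \qquad
    \tau-\tfrac12(w'^2-w^2)=\frac{(y^2+y'^2)\cosh\lambda-2yy'\cos\Phi}{2\sinh\lambda}.
\end{equation}
Keep $\lambda$ and $\Phi$ fixed. Decrease the larger of $w$, $w'$ until they are equal, and then decrease both together. The fraction in (\ref{overlap}) does not increase along this path, and the right-hand side of (\ref{link}) does not decrease. The inequality in (\ref{overlap}) fails at $w=w'=0$, so it becomes an equality at some point of the path. That point describes a tangent pair, for which (\ref{link}) is known. This proves the claim.

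\emph{Step 4: summation.} The angles $\Phi$ add up to at least $\frac\pi2$. Also, $\underline f(w)+\frac12w^2\>f(w_\circ)+\frac12w_\circ^2$ for all $w$. Summing (\ref{link}) and using $w_0=0$, we obtain
$$
    \sum_{k=1}^\nu\tau_k\>\frac{\mu\pi}{2}+2(\nu-1)f(w_*)+f(w_\circ)+\tfrac12w_\circ^2.
$$
By (\ref{cnu}) and (\ref{values}), $2(\nu-1)\phi(w_*,\beta_*)+\phi(w_\circ,\beta_*)=\frac\pi2$. The terms with $\mu$ therefore cancel, and the right-hand side equals $1/c_\nu$.

For equality, take $w_1=\ldots=w_{\nu-1}=w_*$ and $w_\nu=w_\circ$. Construct each tangent pair in the plane from (\ref{rr}) with $\beta=\beta_*$, turning counterclockwise, and join the pairs by rotations and dilations. By (\ref{tangent}) and (\ref{values}), the total angle is $\frac\pi2$ and $\sum_k\tau_k=1/c_\nu$.
\end{proof}

A chain can be lengthened at no cost by repeating its last ball. Hence, the sequence $c_\nu$ is nondecreasing, and $\frac12<c_\nu\<\frac2\pi$ for all $\nu\>3$.

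\section{AN UPPER BOUND FOR THE SPECTRAL ABSCISSA}
\label{sec:bound}

We now apply Theorem~\ref{th:chain} to Riccati inequalities of the form (\ref{avg}). A positive real eigenvalue will produce a chain with one link for each mode. Nonreal eigenvalues come in pairs and can be estimated directly.

\begin{thm}
\label{th:alg}
Let $\nu\>2$ and $\Delta\succ0$. Suppose a real matrix $A$ and a real symmetric matrix $V$ satisfy $Z:=V+i\Theta\succ0$ and
\begin{equation}
\label{ARI}
    AZ+ZA^\rT+V\Delta V+\Theta\Delta\Theta\prec0.
\end{equation}
Then $\alpha(A)\<c_\nu g$, where $g:=\frac12\Tr(\Delta V)$.
\hfill$\square$
\end{thm}
\begin{proof}
Consider an eigenvalue of $A$ with real part $\sigma>0$. In Steps~1 and~2, it is real, with an eigenvector $x\in\mR^n$.

\emph{Step 1: reduction to a pure state.} Write the left-hand side of (\ref{ARI}) as $-\eta I-GG^*$, where $\eta>0$ and $G=G_1+iG_2$ with real $G_1$, $G_2$. Multiply the columns of $G$ by phase factors so that the vector $G^*\Theta^{-1}x$ is real. Put
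$$
    C:=G_2^\rT\Theta^{-1},
    \qquad
    H:=A-G_1C,
    \qquad
    Q:=C^\rT C-\Delta.
$$
Then $Cx=0$. (In physical terms, every noise channel is monitored in a quadrature which does not see the unstable direction.) The imaginary part of the chosen factorization is $A\Theta+\Theta A^\rT=G_1G_2^\rT-G_2G_1^\rT$, which gives
\begin{equation}
\label{ham}
    H\Theta+\Theta H^\rT=0.
\end{equation}
Consider the filtering equation
\begin{equation}
\label{filt}
    \dot P=HP+PH^\rT-PQP-\Theta Q\Theta,
    \qquad
    P(0)=V.
\end{equation}
The real part of the factorization gives
$$
    \dot P(0)=-\eta I-(VC^\rT+G_1)(VC^\rT+G_1)^\rT\preccurlyeq-\eta I.
$$
Let $F(t):=H-P(t)Q$, and let $\Psi$ solve $\dot\Psi=F\Psi$, $\Psi(0)=I$. Differentiating (\ref{filt}) shows that $\dot P=\Psi\dot P(0)\Psi^\rT$, so $P$ decreases. By (\ref{ham}) and the first identity in (\ref{id}), the matrix $Y:=P+i\Theta$ satisfies $\dot Y=MY+YM^*$, with $M:=H-\frac12\overline{Y}Q$, and remains positive definite. Therefore, $P$ exists for all $t\>0$ and converges to an equilibrium $P_\infty\preccurlyeq V$, with $Z_\infty:=P_\infty+i\Theta\succcurlyeq0$. Moreover,
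\begin{equation}
\label{L2}
    \eta\int_0^\infty\Psi\Psi^\rT\rd t\preccurlyeq V-P_\infty.
\end{equation}

The matrix $F_\infty:=H-P_\infty Q$ satisfies $\alpha(F_\infty)\<0$. Otherwise, take $\kappa\in(0,\alpha(F_\infty))$ different from the real parts of its eigenvalues. The Lyapunov inertia theorem gives a real symmetric matrix $N$ with a positive eigenvalue such that $F_\infty^\rT N+NF_\infty\succ2\kappa N$. The same inequality holds for $F(t)$ at all large $t$. Then $y^\rT Ny$ grows exponentially along some solution of $\dot y=Fy$, contrary to (\ref{L2}).

By (\ref{ham}) and (\ref{filt}), the matrix $\Gamma:=P\Theta^{-1}P+\Theta=\overline{Y}\Theta^{-1}Y$ satisfies $\dot\Gamma=F\Gamma+\Gamma F^\rT$. Thus $\Gamma=\Psi\Gamma(0)\Psi^\rT$, and its limit is zero by (\ref{L2}). The equality $\overline{Z}_\infty\Theta^{-1}Z_\infty=0$ bounds the rank of $Z_\infty$ by $\nu$. Since $Z_\infty-\overline{Z}_\infty=2i\Theta$ is nonsingular, the rank is exactly $\nu$.

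Finally, the equilibrium equation, (\ref{ham}), the second identity in (\ref{id}) and $Cx=0$ give
\begin{equation}
\label{pure}
    F_\infty Z_\infty+Z_\infty F_\infty^\rT=-Z_\infty QZ_\infty,
    \qquad
    (F_\infty-P_\infty\Delta)x=\sigma x.
\end{equation}

\emph{Step 2: construction of a chain.} By (\ref{pure}), the kernel of $Z_\infty$ is invariant under $F_\infty^\rT$, so its range is invariant under $F_\infty$. Write $Z_\infty=UU^*$, with $U\in\mC^{n\x\nu}$ of full column rank. Then $F_\infty U=UL$ for some $L\in\mC^{\nu\x\nu}$. By Schur's theorem, $U$ can be multiplied by a unitary matrix so that $L$ is lower triangular.

Let $s_k$ and $t_k$ be the columns of $S:=\sqrt\Delta\,U$ and $T:=CU$. The first equality in (\ref{pure}) and $\alpha(F_\infty)\<0$ yield
\begin{equation}
\label{LL}
    L+L^*=S^*S-T^*T,
    \qquad
    |s_k|^2-|t_k|^2=2\Re L_{kk}\<0.
\end{equation}
Put $a_0:=-\sqrt\Delta\,x\ne0$ and $\xi:=(\sigma I-L)^{-1}S^*a_0$. Let $\xi^{(k)}$ be obtained from $\xi$ by replacing all but its first $k$ entries with zeros, and define
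$$
    a_k:=a_0+S\xi^{(k)},
    \qquad
    r_k:=|T\xi^{(k)}|,
    \qquad
    k=0,\ldots,\nu.
$$
Since $L$ is lower triangular, $\xi^{(k)*}(\sigma I-L)\xi^{(k)}=\xi^{(k)*}S^*a_0$. Taking real parts and using (\ref{LL}), we obtain
$$
    e_k:=|a_k|^2-r_k^2=|a_0|^2+2\sigma|\xi^{(k)}|^2.
$$
Also, $|a_k-a_{k-1}|=|s_k||\xi_k|\<|t_k||\xi_k|\<r_{k-1}+r_k$. Thus (\ref{chain}) holds with $\tau_k=|s_k|^2/(2\sigma)$.

The second equality in (\ref{pure}) gives
$$
    \Re(U\xi)=-\Re\big((\sigma I-F_\infty)^{-1}Z_\infty\Delta x\big)=-(\sigma I-F_\infty)^{-1}P_\infty\Delta x=x.
$$
Hence, $a_\nu=\sqrt\Delta(U\xi-x)$ is purely imaginary, while $a_0$ is real. These vectors are orthogonal when $\mC^n$ is regarded as $\mR^{2n}$. Theorem~\ref{th:chain} now gives
$$
    \frac{1}{c_\nu}\<\frac{\Tr(S^*S)}{2\sigma}=\frac{\Tr(\Delta P_\infty)}{2\sigma}\<\frac{g}{\sigma}.
$$

\emph{Step 3: nonreal eigenvalues.} A real change of the system variables preserves (\ref{ARI}), the spectrum of $A$ and $g$. We can therefore assume that $V=I$ and that the real invariant plane of the eigenvalue pair is spanned by the first two basis vectors. In the corresponding block partition, $A_{21}=0$ and $\Tr A_{11}=2\sigma$. Also, $\|\Theta\|<1$, because $Z\succ0$.

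Let $E:=\diag(I_2,0)$. The trace of the first diagonal block of the real part of (\ref{ARI}) gives
\begin{equation}
\label{M1}
    4\sigma\<\Tr(\Delta M_1),
    \qquad
    M_1:=\Theta^\rT E\Theta-E\preccurlyeq I.
\end{equation}
Thus $\sigma\<g/2$, which settles the case $\nu\>3$.

Now let $\nu=2$. The block $\Theta_{22}$ is antisymmetric of order two, so $\Theta_{22}^\rT\Theta_{22}=\sin^2\chi\,I_2$ for some $\chi\in[0,\frac\pi2)$. It follows that $\|\Theta_{12}\|\<\cos\chi$. Take a real unit vector $y$ with blocks of lengths $|y_1|=\sin\omega$ and $|y_2|=\cos\omega$, where $0\<\omega\<\frac\pi2$. Since $|\Theta y|\<1$,
\begin{equation}
\label{M1b}
    y^\rT M_1y
    \<|y_2|^2-|\Theta_{22}y_2-\Theta_{12}^\rT y_1|^2
    \<\cos^2\omega-\sin^2\max(\chi-\omega,0)
    \<\cos\chi.
\end{equation}
For $\omega\<\chi$, the last step uses $\cos^2\omega-\sin^2(\chi-\omega)=\cos\chi\cos(2\omega-\chi)$.

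A second estimate comes from the matrix $\Lambda:=Z^{-1}-\diag(0,Z_{22}^{-1})\succcurlyeq0$, for which
$$
    Z\Lambda=\begin{bmatrix}I_2&-Z_{12}Z_{22}^{-1}\\0&0\end{bmatrix},
    \qquad
    Z\Lambda Z=\diag(Z_{11}-Z_{12}Z_{22}^{-1}Z_{21},\,0),
    \qquad
    Z_{22}^{-1}=\frac{I_2-i\Theta_{22}}{\cos^2\chi}.
$$
In particular, $\Tr(AZ\Lambda)=2\sigma$. Multiplying (\ref{ARI}) by $\Lambda$, taking the trace and using (\ref{id}), we obtain $4\sigma\<\Tr(\Delta M_2)$, where $M_2:=-\Re(Z\Lambda\overline{Z})$. Substitution of $\overline{Z}=2I-Z$ gives
\begin{equation}
\label{M2}
    y^\rT M_2y=-|y_1|^2+\frac{|\Theta_{22}y_2|^2-|\Theta_{22}y_2-\Theta_{12}^\rT y_1|^2}{\cos^2\chi}\<\tan^2\chi.
\end{equation}
If $\cos\chi>\frac45$, then $\tan^2\chi<\frac{9}{16}$. Hence, (\ref{M1})--(\ref{M2}) imply that $4\sigma\<2g\min(\cos\chi,\tan^2\chi)\<\frac85g$, and so $\sigma\<0.4g<c_2g$.
\end{proof}

This leads to the main result of the paper.

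\begin{thm}
\label{th:main}
Suppose the $\nu$-mode OQHO (\ref{dX}), (\ref{PR}) has vacuum input fields and a zero-mean Gaussian initial state. Let (\ref{nondeg}) hold, and let the cost rate (\ref{gamma}) be finite. Then
\begin{equation}
\label{main}
    \alpha(A)\<c_\nu\gamma\<\frac2\pi\gamma,
\end{equation}
where $c_\nu$ is given by (\ref{cnu}). If $\nu=1$, then $A$ is Hurwitz.
\hfill$\square$
\end{thm}
\begin{proof}
For $\nu\>2$, Theorems~\ref{th:avg} and~\ref{th:alg} give $\alpha(A)-\delta\<\frac12c_\nu\Tr(\Delta V_\delta)$. Letting $\delta\to0+$ proves (\ref{main}).

Let $\nu=1$ and $A_\theta:=A-i\Theta\Delta$. By the last identity in (\ref{id}), the equation (\ref{RicZ}) reads
$$
    \dot Z=A_\theta Z+ZA_\theta^*+Z\Delta Z+B\Omega B^\rT,
$$
and $Z(t)\succ0$ for all $t\>0$. Along any solution of $\dot y=A_\theta y$, we have $\frac{\rd}{\rd t}(y^*Z^{-1}y)\<-y^*\Delta y$. All these solutions are therefore square integrable, and $A_\theta$ is Hurwitz.

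Since $\Tr A_\theta=\Tr A$ is real, the eigenvalues of $A_\theta$ have the form $-a+i\omega$ and $-b-i\omega$, with $a,b>0$. Hence, $\Tr A<0$ and
$$
    \det A-\det\Theta\det\Delta=\Re\det A_\theta=ab+\omega^2>0.
$$
Thus $\det A>0$, and the $(2\x2)$-matrix $A$ is Hurwitz.
\end{proof}

\section{SHARPNESS AND RELATIVE ENTROPY UNCERTAINTY}
\label{sec:sharp}

Take real matrices $L$, $\Delta_1\succ0$ and $\Delta_2\succ0$ of order $\nu$ such that $D:=\Delta_1+\Delta_2-L-L^\rT\succcurlyeq0$. Let $m=n$ and
\begin{equation}
\label{family}
    \Theta=J,
    \qquad
    A=\diag(L-\Delta_1,\,L-\Delta_2),
    \qquad
    B=\diag(\sqrt D,\sqrt D),
    \qquad
    \Delta=\diag(\Delta_1,\Delta_2).
\end{equation}
The condition (\ref{PR}) holds because $(L-\Delta_1)+(L-\Delta_2)^\rT+D=0$. Since $J\Delta J=-\diag(\Delta_2,\Delta_1)$, the matrix $V=I$ is an equilibrium of (\ref{Ric}). The linearization at this equilibrium is the Lyapunov operator of $A+\Delta=\diag(L,L)$. If $L$ is Hurwitz, then $V(t)\to I$ for all $V_0$ near $I$, including the faithful thermal states $V_0=(1+\eta)I$ with small $\eta>0$. For these states,
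\begin{equation}
\label{gammafam}
    \gamma=\tfrac12\Tr(\Delta_1+\Delta_2).
\end{equation}
The cost is thus governed by $L$, whereas the dynamics involve $L-\Delta_1$. Subtracting a positive definite matrix can destabilize a nonnormal Hurwitz matrix. For example,
\begin{equation}
\label{ex}
    L=\begin{bmatrix}-1&0\\15&-1\end{bmatrix},
    \qquad
    \Delta_1=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},
    \qquad
    \Delta_2=\begin{bmatrix}21&16\\16&21\end{bmatrix}
\end{equation}
give $B=5I_4$, $\gamma=23$ and
\begin{equation}
\label{exA}
    A=\diag\left(\begin{bmatrix}-3&1\\16&-3\end{bmatrix},\begin{bmatrix}-22&-16\\-1&-22\end{bmatrix}\right),
\end{equation}
with the eigenvalues $1$, $-7$, $-18$ and $-26$.

\begin{thm}
\label{th:sharp}
For any $\nu\>2$ and $\theta>0$, the supremum of $\alpha(A)/\gamma$ over the $\nu$-mode systems, weights and initial states of Theorem~\ref{th:main} is equal to $c_\nu$.
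\hfill$\square$
\end{thm}
\begin{proof}
Take the extremal planar chain of Theorem~\ref{th:chain}, normalized so that $a_0=(1,0)^\rT$. Define
$$
    b_k:=(-1)^kr_k,
    \qquad
    \xi_k:=\sqrt{e_k-e_{k-1}},
    \qquad
    s_k:=\frac{a_k-a_{k-1}}{\xi_k},
    \qquad
    t_k:=\frac{b_k-b_{k-1}}{\xi_k}.
$$
By tangency, $t_k^2=|s_k|^2=\tau_k$. Let $S\in\mR^{2\x\nu}$ and $T\in\mR^{1\x\nu}$ have the columns $s_k$ and $t_k$, and let $q^\rT$, $p^\rT$ be the rows of $S$. The matrix $S^\rT S-T^\rT T$ has zero diagonal, so its strictly lower triangular part $L_0$ satisfies
$$
    L_0+L_0^\rT=qq^\rT+pp^\rT-T^\rT T.
$$
Expanding $e_k=|a_k|^2-b_k^2$ gives
$$
    \xi_k^2=e_k-e_{k-1}=2\xi_k(s_k^\rT a_{k-1}-t_kb_{k-1})=2\xi_k\big(q_k+(L_0\xi)_k\big).
$$
The number $q^\rT\xi$ is the first entry of $a_\nu-a_0$, which is $-1$. Therefore, $(L_0-qq^\rT)\xi=\frac12\xi$.

For $\delta>0$, use (\ref{family}) with
$$
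    L=L_0-\delta I,
    \qquad
    \Delta_1=qq^\rT+\delta I,
    \qquad
    \Delta_2=pp^\rT+\delta I,
    \qquad
    \Pi=\frac{\Delta}{2\theta}.
$$
Then $L$ is Hurwitz, $D=T^\rT T+4\delta I\succ0$, and $\alpha(A)\>\frac12-2\delta$. By (\ref{gammafam}), a suitable faithful initial state gives $\gamma=\frac{1}{2c_\nu}+\nu\delta$. Letting $\delta\to0+$ and recalling (\ref{main}) completes the proof.
\end{proof}

Faithfulness cannot be dropped from Theorem~\ref{th:main}. For the pure state $V_0=I$, the equality (\ref{gammafam}) holds even if $L$ is not Hurwitz. The choice $\nu=1$, $L=\frac12(\Delta_1+\Delta_2)$ then makes $\alpha(A)/\gamma=|\Delta_1-\Delta_2|/(\Delta_1+\Delta_2)$ arbitrarily close to $1$. Unlike (\ref{ex}), this example loses its finite rate under arbitrarily weak thermal noise in the initial state.

We now return to the uncertainty model of \cite{VPJ_2018}. Let $\ups_t$ be the field vacuum on $[0,t]$. For $\eps\>0$, let $\fR_{t,\eps}$ consist of the system-field states $\rho_t$ on this interval whose quantum relative entropy satisfies $\bD(\rho_t\|\rho_0\ox\ups_t)\<\eps t$. The worst-case mean square cost is
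$$
    \Upsilon_\eps(t):=\sup_{\rho_t\in\fR_{t,\eps}}\Tr(\rho_t\varphi(t)).
$$
By \cite[Theorem~4]{VPJ_2018}, if the nominal QEF has the upper growth rate $\gamma_\Xi$, then $\limsup_{t\to+\infty}\Upsilon_\eps(t)/t\<(\eps+\gamma_\Xi)/\theta$. The time-ordered cost controls only the logarithm of $\Upsilon_\eps$ on this time scale.

\begin{thm}
\label{th:ent}
Under the conditions of Theorem~\ref{th:main}, for any $\eps\>0$,
\begin{equation}
\label{ent}
    \lim_{t\to+\infty}\frac1t\ln\Upsilon_\eps(t)=2\max(\alpha(A),0)\<2c_\nu\gamma.
\end{equation}
For $\nu\>2$, the factor $2c_\nu$ cannot be reduced, even if $\eps=0$.
\hfill$\square$
\end{thm}
\begin{proof}
A state of finite relative entropy is supported by the support of $\rho_0\ox\ups_t$. Since $\ups_t$ is pure, such a state has the form $\varrho\ox\ups_t$. With $N:=X(0)^\rT X(0)$, the entropy inequality of \cite[Lemma~2.1]{YB_2009} gives
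$$
    \delta\,\Tr(\varrho N)\<\bD(\varrho\|\rho_0)+\ln\Tr(\rho_0\re^{\delta N}),
$$
and the last term is finite for small $\delta>0$. The real matrix $P_0$ of initial second moments is therefore $O(1+t)$, uniformly over $\fR_{t,\eps}$. The mean of $\psi(s)$ in this state is
$$
    \Tr\Big(\Pi\Big(\re^{sA}P_0\re^{sA^\rT}+\int_0^s\re^{uA}BB^\rT\re^{uA^\rT}\rd u\Big)\Big).
$$
This bounds the upper limit in (\ref{ent}) by $2\max(\alpha(A),0)$. The matching lower bound follows from the second inequality in (\ref{jensen}) for the nominal state. The remaining claims are Theorems~\ref{th:main} and~\ref{th:sharp}.
\end{proof}

For every $\nu\>3$, we have $2c_\nu>1$, so there are systems with $\bE\varphi(t)/E_\theta(t)\to+\infty$ exponentially fast.

\section{DESTABILIZATION BY RISK-SENSITIVE FEEDBACK}
\label{sec:fb}

Let $A$ and $\Delta$ be given by (\ref{family}), (\ref{ex}) and (\ref{exA}), and let $\Theta=J$ and $\theta=\frac12$, so that $\Pi=\Delta$. Put
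$$
    K:=(1,0,0,0)^\rT,
    \qquad
    d:=(1,0,4,0)^\rT,
    \qquad
    C:=-5d^\rT.
$$
Consider the two-mode plant with a scalar control $u$ and a scalar homodyne output $Y$:
\begin{equation}
\label{plant}
    \rd X=\big((A+KC)X+Ku\big)\rd t+(5I+Kd^\rT)\rd W,
    \qquad
    \rd Y=CX\rd t+d^\rT\rd W.
\end{equation}
Since $d^\rT Jd=0$, the plant satisfies (\ref{PR}) and the nondemolition condition $JC^\rT+(5I+Kd^\rT)Jd=0$. The matrix $A+KC$ is block triangular. Its first diagonal block has trace $-11$ and determinant $8$, and its second one is that of (\ref{exA}). Hence, the plant is stable.

By a controller, we mean a classical linear time-invariant system of any finite order,
\begin{equation}
\label{ctrl}
    \rd\xi=A_c\xi\rd t+B_c\rd Y,
    \qquad
    u=C_c\xi,
    \qquad
    \xi(0)=0,
\end{equation}
taken in a minimal realization. The running cost in (\ref{E}) is now $X^\rT\Pi X+\kappa u^2$, with a fixed $\kappa\in[0,\frac1{17})$. The plant starts in the thermal state with $V_0=(1+\eta)I$, where $\eta>0$.

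\begin{thm}
\label{th:fb}
For all sufficiently small $\eta>0$, there is a first-order controller (\ref{ctrl}) for the stable plant (\ref{plant}) with a finite cost rate $\gamma$. For any $\eta>0$, every controller (\ref{ctrl}) which keeps $E_\theta(t)$ finite for all $t\>0$ gives the closed-loop dynamics matrix a positive real eigenvalue.
\hfill$\square$
\end{thm}
\begin{proof}
The closed loop has the commutation matrix $\diag(J,0)$ and satisfies (\ref{PR}). Its dynamics, dispersion and weighting matrices are
$$
    \cA:=\begin{bmatrix}A+KC&KC_c\\B_cC&A_c\end{bmatrix},
    \qquad
    \cB:=5S+gd^\rT,
    \qquad
    \cD:=\diag(\Delta,\kappa C_c^\rT C_c),
$$
where
$$
    S:=\begin{bmatrix}I_4\\0\end{bmatrix},
    \qquad
    g:=\begin{bmatrix}K\\B_c\end{bmatrix}.
$$
Put $\cF:=\cA+S\Delta S^\rT$ and $F:=A+\Delta=\diag(L,L)$. Then
\begin{equation}
\label{FS}
    \cF S=SF+gC.
\end{equation}
Write the solution of the closed-loop equation (\ref{Ric}) as $SS^\rT+\Sigma$. Since $I$ is an equilibrium for (\ref{ex}), $C+5d^\rT=0$ and $|d|^2=17$, we obtain the classical Riccati equation
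\begin{equation}
\label{Sig}
    \dot\Sigma=\cF\Sigma+\Sigma\cF^\rT+\Sigma\cD\Sigma+17gg^\rT,
    \qquad
    \Sigma(0)=\eta SS^\rT.
\end{equation}

\emph{Existence.} Take $A_c=C_c=-k$ and $B_c=1$. The function $H(s):=s(sI-F)^{-1}K$ is bounded in the closed right half-plane, and
$$
    \det(sI-\cF)=(s+k-CH(s))\det(sI-F),
    \qquad
    (sI-\cF)^{-1}g=\frac{1}{s+k-CH(s)}\begin{bmatrix}H(s)\\1\end{bmatrix}.
$$
For large $k$, the matrix $\cF$ is therefore Hurwitz, and
$$
    17\big\|\sqrt{\cD}(sI-\cF)^{-1}g\big\|_\infty^2
    \<17\,\frac{\|\sqrt\Delta H\|_\infty^2+\kappa k^2}{(k-\|CH\|_\infty)^2}<1.
$$
By the strict bounded real lemma \cite{ZDG_1996}, the right-hand side of (\ref{Sig}) is negative definite at some $\Sigma_+\succ0$. If $\eta SS^\rT\preccurlyeq\Sigma_+$, then comparison of Riccati solutions gives $0\preccurlyeq\Sigma(t)\preccurlyeq\Sigma_+$ for all $t\>0$. Hence, $\gamma<+\infty$ by Theorem~\ref{th:E}.

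\emph{Instability.} Suppose the cost is finite at all times, so that $\Sigma$ exists globally. The sum of the range of $S$ and the controllable subspace of $(\cF,g)$ is $\cF$-invariant by (\ref{FS}). It is the whole space, because $(A_c,B_c)$ is controllable. Hence,
$$
    \Sigma(t)\succcurlyeq\eta\re^{t\cF}SS^\rT\re^{t\cF^\rT}+17\int_0^t\re^{s\cF}gg^\rT\re^{s\cF^\rT}\rd s\succ0,
    \qquad t>0.
$$
Along any solution of $\dot y=\cF y+gw$, completion of the square gives
\begin{equation}
\label{diss}
    \frac{\rd}{\rd t}\big(y^\rT\Sigma^{-1}y\big)\<\frac{w^2}{17}-y^\rT\cD y.
\end{equation}
For $w=0$, this makes $S^\rT y$ square integrable. An eigenvector of $\cF$ for an eigenvalue in the closed right half-plane would thus have a zero plant component. Its controller component would be an eigenvector of $A_c$ annihilated by $C_c$, contrary to observability. So $\cF$ is Hurwitz.

Next, apply (\ref{diss}) to $w=1$ and the constant solution $y=-\cF^{-1}g$. Since $y^\rT\Sigma^{-1}y$ stays nonnegative, the vector $h:=S^\rT\cF^{-1}g$ satisfies $h^\rT\Delta h\<\frac1{17}$. From (\ref{exA}), we have $d^\rT A^{-1}=(\frac37,\frac17,-\frac{22}{117},\frac{16}{117})$, and so
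$$
    CA^{-1}\Delta A^{-\rT}C^\rT=25\Big(\frac27+\frac{4276}{13689}\Big)<15.
$$
By the Cauchy-Schwarz inequality, $|CA^{-1}\Delta h|<1$. The identity (\ref{FS}) gives $S^\rT\cF^{-1}S=(I-hC)F^{-1}$, whence
$$
    \frac{\det\cA}{\det\cF}
    =\det\big(I-\Delta S^\rT\cF^{-1}S\big)
    =\frac{\det(A+\Delta hC)}{\det F}
    =\frac{\det A}{\det F}\big(1+CA^{-1}\Delta h\big)<0,
$$
because $\det A<0<\det F$. Since $\det(-\cF)>0$, the monic polynomial $\det(sI-\cA)$ is negative at $s=0$ and has a positive root.
\end{proof}

For this plant and small $\eta$, minimization of the time-ordered cost rate over the controllers (\ref{ctrl}) is a feasible problem, and it becomes infeasible once internal stability is required. The finiteness of the cost certifies the stability of the modified matrix $\cF$, rather than that of the physical matrix $\cA$.

\section{CONCLUSION}
\label{sec:conc}

We have determined how unstable an OQHO can be when its time-ordered risk-sensitive cost has a finite growth rate. For vacuum fields, faithful zero-mean Gaussian initial states and positive definite quadratic penalties, one-mode systems are stable. For $\nu\>2$ modes, the supremum of the ratio of the spectral abscissa to the cost rate is the constant $c_\nu$ in (\ref{cnu}), which runs from $\sqrt2-1$ to the limit $2/\pi$. The robustness property of the QEF therefore does not carry over to the time-ordered criterion. Stability has to be imposed separately in designs based on that criterion, and the two requirements can be incompatible for linear time-invariant controllers. We have not considered non-Gaussian initial states, nonlinear controllers, or the stronger estimates which may hold for a stable oscillator started in its invariant state.

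\end{document}
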